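# ReLU Networks for Lipschitz Control Policies: Complexity under State-Dependent Error Bounds and the Value of Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** To approximate a model predictive control (MPC) policy more accurately near the origin than far from it, Li and You place a ReLU network between two state-aware scaling functions. This paper asks what a state-dependent error bound costs, and when scaling lowers that cost. We consider 1-Lipschitz policies with convex input constraints on a convex set of unit radius in $\mathbb R^n$, and positive error bounds $\delta(x)$ that are $\frac12$-Lipschitz and lie below a fixed cap. We prove that a network without scaling, of width $O(N)$, depth $O(L)$ and parameter magnitude $M\ge1$, meets the bound and the constraints whenever
$$N^2L^2\log N\ge\int\delta(x)^{-n}\,\mathrm dx\quad\text{and}\quad NL^2\log(NM)\ge\log(1/\min\delta).$$
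For worst-case policies, the second condition is necessary up to a constant. So is the first, with or without scaling, if the width is bounded or the depth is at most polynomial in the width. The bounds extend to all network controllers that steer a class of Lipschitz nonlinear plants to a ball of radius $2^{-\lambda}$. For this class and bounded parameters, scaling reduces the least width at a large fixed depth from order $\lambda/\log\lambda$ to its square root. At a large fixed width, the least depth has order $\sqrt\lambda$ with or without scaling.

## I. Introduction

An MPC policy is defined through an optimization problem, which may be too expensive to solve online. For linear plants with polytopic constraints, the policy can be stored as a piecewise affine map [2] or represented exactly by a ReLU neural network (NN) [3], at a cost that grows with the number of pieces. The alternative is to approximate it and account for the error in the closed-loop analysis [4], [5].

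Li and You [1] bounded the width and depth that suffice for such an approximation. They observed that convergence to a small target set requires high accuracy only near the origin, and used the error bound
$$\delta_2(x)=\min\{\bar\delta,\max\{\underline\delta,c_8\|x\|\}\},\tag{1}$$
where $\underline\delta$ shrinks with the target set. They meet (1) by scaling the input and output of the network with radial nonlinear functions. With the other data fixed, their Theorem 2 requires $N^2L^2\log N$ to be of order $\log^n(1/\underline\delta)$. It leaves open whether the scaling is needed, whether the exponent $n$ is needed, and what happens for other error bounds.

For a *uniform* error bound, the approximation of Lipschitz functions is well understood. Building on Yarotsky [6], Shen et al. [7] obtained the error $O((N^2L^2\log N)^{-1/n})$. Ou et al. [8] attained this rate for $n=1$ with all parameters in $[-1,1]$. Nagler [9] recently did so in every dimension, and also treated higher smoothness. Vapnik–Chervonenkis (VC) dimension bounds [10] show that the rate is optimal when the width is bounded or the depth is at most polynomial in the width. Spatially adaptive networks are constructed in [11], [12], where the error is measured in a global norm. To our knowledge, no matching bounds are known for a prescribed state-dependent error.

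Two difficulties separate this problem from the uniform one. First, the network must locate the state in an irregular partition, and even writing down the position of one cell may take more bits than the network can extract from a parameter. We divide the partition tree into small clusters, store their positions as real parameters, and decode only the interior of a cluster.

Second, the smallest cells may be too small for a network with bounded parameters to magnify to unit size. We avoid magnification by using the positive homogeneity of the ReLU to compute at the local scale. This costs a few neurons for each band of scales, and we prove that the cost is unavoidable. It gives a second complexity condition, which is never active for uniform bounds.

Under the assumptions of Section II, the contributions are as follows.

- **Sufficient complexity without scaling.** Theorem 1 meets every $\frac12$-Lipschitz error bound below the cap under two explicit conditions. It contains the bounded-parameter Lipschitz rate of [8], [9] as a special case. For (1), it removes the scaling and replaces $\log^n(1/\underline\delta)$ by $\log(1/\underline\delta)$, subject to the second condition.
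- **Necessary complexity.** Theorem 2 shows that both conditions are necessary for worst-case Lipschitz policies, the first up to the gap in the known VC bounds. No policy-independent scaling of the form (4) removes the first condition.
- **The value of scaling in closed loop.** Theorem 3 treats all network controllers for a class of Lipschitz nonlinear plants, whether or not they are designed to imitate a policy. With bounded parameters, scaling saves a square root in width at fixed depth, and only a constant factor in depth at fixed width.

The construction uses several known tools: tree encoding [13], tree partitions in the style of [14], randomly shifted grids [15], bit extraction [6], [10] with separated digits [16] and bounded weights [8], [9], medians of shifted networks [9], [11], [17], and path-norm rescaling [18]. The main new steps are Lemmas 3 and 6.

Section II states the problems, and Sections III and IV solve them. Section V gives examples and Section VI concludes. The longer proofs are in the Appendix.

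**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $\mathcal B(r)$ for the closed Euclidean ball of radius $r$ about the origin. A C-set is compact and convex, with the origin in its interior. For a C-set $\mathcal S$, let $D(\mathcal S)=\max_{x\in\mathcal S}\|x\|$ and $d(\mathcal S)=\max\{r:\mathcal B(r)\subseteq\mathcal S\}$. Further, $\sigma(t)=\max\{0,t\}$, $\log=\log_2$, $e_1$ is the first unit vector, and $\mathbf 1_Q$ is the indicator of $Q$.

## II. Problem Formulation

### A. Policies and error bounds

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^{n_u}$ be C-sets. The size bounds in [1] depend on the MPC policy through its Lipschitz constant. We choose units in which this constant and $D(\mathcal X)$ equal one, and consider the class
$$\mathcal P=\{f:\mathcal X\to\mathcal U:\ f\text{ is 1-Lipschitz}\}.$$
An *error bound* is a $\frac12$-Lipschitz function $\delta:\mathcal X\to(0,\delta_0]$, where $\delta_0=\frac12\min\{1,d(\mathcal U)\}$. Its *volume* and *range* are
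$$V=\int_{\mathcal X}\delta(x)^{-n}\,\mathrm dx,\qquad S=\log\frac1{\min_{\mathcal X}\delta}.\tag{2}$$
Roughly, $V$ counts the cells of local size $\delta(x)$ needed to cover $\mathcal X$, and $S$ counts the scales involved. A converse requires some restriction on the slope of $\delta$, because the constant $f(0)$ approximates $f$ within $\|x\|$.

The letter $C$ denotes positive constants that depend only on $\mathcal X$ and $\mathcal U$ and may change between occurrences. When $C$ appears in the hypothesis of a lemma, it is an arbitrary fixed constant, on which the constants in the conclusion may depend.

### B. Plain and scaled ReLU NN-based policies

A ReLU network is a map
$$\phi=l_k\circ\sigma\circ\cdots\circ\sigma\circ l_1\tag{3}$$
with affine $l_i$. Its depth is $k$, and its width is the size of its largest hidden layer. Let $\mathcal N(N,L,M)$ contain the networks of width at most $N$ and depth at most $L$ whose weights and biases have magnitude at most $M$. Throughout, $N\ge2$ and $L\ge1$ are integers and $M\in[1,\infty]$.

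A *plain* policy is $u_{\rm nn}=\phi$. Following [1], a *scaled* policy is
$$u_{\rm nn}(x)=\beta(x)\,\phi(T(x)).\tag{4}$$
We allow arbitrary functions $\beta:\mathcal X\to(0,\infty)$ and $T:\mathcal X\to\mathbb R^p$ with $p\le n+1$. They may depend on the error bound or the target set, but not on the policy or the plant. Plain policies are a special case.

### C. Objective of this work

**Problem 1 (State-dependent error bounds).** Given an error bound $\delta$, determine the width, depth and parameter magnitude with which every $f\in\mathcal P$ admits a plain or scaled policy such that, for all $x\in\mathcal X$,
$$u_{\rm nn}(x)\in\mathcal U,\tag{5a}$$
$$\|u_{\rm nn}(x)-f(x)\|\le\delta(x).\tag{5b}$$

The second problem imposes no approximation requirement. For it, take $\mathcal X=\mathcal B(1)$ and $d(\mathcal U)\ge1$. Let $\Sigma$ be the class of plants $x_{t+1}=F(x_t,u_t)$ such that $F:\mathcal X\times\mathcal U\to\mathbb R^n$ is Lipschitz, is 1-Lipschitz in $u$, and satisfies
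$$\|F(x,f(x))\|\le\|x\|/2\quad\text{on }\mathcal X\tag{6}$$
for some $f\in\mathcal P$ with $f(0)=0$. A policy *steers* the plant to $\mathcal B(\rho)$ if it satisfies (5a), keeps $\mathcal X$ invariant, and gives $\operatorname{dist}(x_t,\mathcal B(\rho))\to0$ for every $x_0\in\mathcal X$.

**Problem 2 (Convergence to a target set).** Given $\rho\in(0,\frac12]$, determine the width, depth and parameter magnitude with which each plant in $\Sigma$ can be steered to $\mathcal B(\rho)$ by a plain or scaled policy.

## III. Network Complexity in Solving Problem 1

We approximate the policy by a piecewise constant function on an adaptive tree of cubes, evaluate that function with a network of moderate gain, and then rescale the parameters. In Sections III-A to III-C, $M$ is finite and
$$b=L\log N,\qquad \ell=L\log(NM).$$
Note that $1\le b\le\ell$ and $N,L\le2^b$.

### A. Bounded parameters via the path norm

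The *path norm* of a network is its largest output after every weight and bias is replaced by its absolute value and every input by one. For each output, this sums the absolute products of parameters over all paths starting at an input or a bias.

Call a network *admissible* if its width and its input and output dimensions are at most $CN$, its depth is at most $CL$, and its path norm is at most $2^{C\ell}$.

**Lemma 1.** *An admissible network with at most $C$ outputs computes the same function as some network in $\mathcal N(CN,CL,M)$.*

*Proof.* See Appendix A-1. ∎

### B. Adaptive trees of cubes

Write a half-open cube as $Q=a_Q+[0,s_Q)^n$. A *dyadic tree* is a finite tree of cubes whose root has side 4 and contains $\mathcal X$, and in which every node is either a leaf or has its $2^n$ half-size subcubes as children.

A point $x$ of the root is *$\eta$-regular* if its maximum-norm distance from $\partial Q$ is at least $\eta s_Q$ for every node $Q$. At such points, continuous networks can reproduce the indicators of the cubes exactly.

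**Lemma 2.** *Let $h:\mathcal X\to(0,1]$ be $\frac12$-Lipschitz in the maximum norm, and let $V_h=\int_{\mathcal X}h^{-n}$. There are $2n+1$ dyadic trees and a number $\eta\in[1/(CV_h^2),1]$ such that:*

1. *Each tree has at most $CV_h$ nodes, all of side greater than $\frac12\min h$.*
2. *In each tree, the leaf containing $x\in\mathcal X$ has side at most $h(x)$.*
3. *Every $x\in\mathcal X$ is $\eta$-regular for at least $n+1$ of the trees.*

*Proof.* See Appendix A-2. ∎

### C. Computing at the local scale

Fix a dyadic tree and $\eta\in[2^{-Cb},1]$. The next lemma retrieves data attached to cubes as small as $2^{-CNL\ell}$, although an admissible network amplifies by at most $2^{C\ell}$.

**Lemma 3 (Multiscale lookup).** *Let $\mathcal L$ be a set of at most $CN^2L$ nodes, including the root, viewed as a tree under inclusion. Suppose that:*

- *each member has at most $2^n$ children in $\mathcal L$;*
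- *the side of each child is at least $2^{-Cb}$ times that of its parent;*
- *all sides are at least $2^{-CNL\ell}$.*

*Let $Y:\mathcal L\to[-C,C]$ satisfy $|Y(Q)-Y(Q')|\le Cs_Q$ whenever $Q'\subseteq Q$. Then an admissible network returns $Y(Q(x))$ at every $\eta$-regular $x$, where $Q(x)$ is the smallest member of $\mathcal L$ containing $x$.*

*Proof.* See Appendix A-3. ∎

One retrieved number can describe a whole cluster of $Cb$ nodes.

**Lemma 4 (Decoding a cluster).** *There is an admissible network $\Psi$ with the following property. Let $\mathcal C$ be a connected set of at most $Cb$ nodes with top cube $R$, and let $\xi_Q$ be integers with $|\xi_Q|\le C$. Then some $w\in[0,1]$ satisfies, at every $\eta$-regular $x\in R$,*
$$s_R\,\Psi\Big(\frac{x-a_R}{s_R},w\Big)=\sum_{Q\in\mathcal C\setminus\{R\}}\xi_Qs_Q\mathbf 1_Q(x).\tag{7}$$

*Proof.* See Appendix A-4. ∎

Together, these lemmas give the scalar approximation result. Its constants may also depend on $K$.

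**Lemma 5.** *Let $K\ge1$, let $g:\mathcal X\to[-K,K]$ be $K$-Lipschitz, and let $\delta:\mathcal X\to(0,1]$ be 1-Lipschitz, with $V$ and $S$ as in (2). If $V\le KN^2Lb$ and $S\le KNL\ell$, then an admissible network $\phi$ satisfies $|\phi-g|\le\delta/K$ on $\mathcal X$.*

*Proof.* See Appendix A-5. ∎

### D. Sufficient and necessary network complexity

**Theorem 1 (Sufficient complexity for Problem 1).** *Let $\delta$ be an error bound, and suppose that*
$$N^2L^2\log N\ge V,\tag{8a}$$
$$NL^2\log(NM)\ge S.\tag{8b}$$
*Then every $f\in\mathcal P$ admits a plain policy in $\mathcal N(CN,CL,M)$ satisfying (5).*

*Proof.* If $M=\infty$, replace it by a finite value satisfying (8b). As in [1], retract the policy into the interior of $\mathcal U$:
$$g(x)=(1-\alpha(x))f(x),\qquad\alpha(x)=\frac{\delta(x)}{2D(\mathcal U)}.\tag{9}$$
Then $g$ is $\frac54$-Lipschitz and $\|g-f\|\le\delta/2$. Convexity gives $g(x)+\mathcal B(\alpha(x)d(\mathcal U))\subseteq\mathcal U$, and $\alpha(x)d(\mathcal U)\le\delta(x)/2$. Hence (5) holds whenever
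$$\|u_{\rm nn}(x)-g(x)\|\le\frac{d(\mathcal U)}{2D(\mathcal U)}\,\delta(x).\tag{10}$$
To obtain (10), apply Lemma 5 with a sufficiently large $K$ to each component of $g$. Then apply Lemma 1 and stack the networks. ∎

The converse to (8b) rests on the fact that, around a given point, each neuron affects the shape of the network only over a limited band of scales. The statement is in the spirit of quantitative differentiation [19].

**Lemma 6.** *Let $\phi\in\mathcal N(N,L,M)$ be scalar with $M<\infty$. Let $z,e\in\mathbb R^n$ with $\|e\|=1$, let $t_k=7^{-k}t_0$ with $t_0>0$, and put*
$$\Phi(t)=\frac{\phi(z+te)-\phi(z)}t.$$
*Then $|\Phi(t_k)-\Phi(t_{k+1})|>\frac18$ for at most $CNL^2\log(NM)$ indices $k$.*

*Proof.* See Appendix A-6. ∎

**Theorem 2 (Necessary complexity for Problem 1).** *Let $\delta$ be an error bound with minimizer $z$. Suppose that every $f\in\mathcal P$ with $f(z)=0$ admits a policy satisfying (5b) at all $x\in\mathcal X$ with $\|x-z\|\ge3\delta(z)$.*

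*(a) If these are scaled policies with a common pair $(T,\beta)$ and networks in $\mathcal N(N,L,\infty)$, then*
$$V\le CN^2L^2\min\{N,\log(NL)\}.$$

*(b) If they are plain policies in $\mathcal N(N,L,M)$, then*
$$S\le CNL^2\log(NM).$$

*Proof.* See Appendix A-7. ∎

Constant factors in (8) can be absorbed by enlarging $L$. The theorems therefore have the following implications.

- If $N$ is bounded or $L$ is at most polynomial in $N$, then (8) characterizes plain policies up to constants. In these regimes, the only possible benefit of scaling is the removal of (8b).
- A tree from Lemma 2 with $h=\delta/\sqrt n$ has at least $S$ levels, so $S\le CV$. Thus (8a) alone suffices when $M\ge N^N$, however small $\min\delta$ is.
- For the same reason, (8a) alone suffices at bounded width, even with $M=1$.

**Remark 1.** Outside the two regimes above, (8a) and Theorem 2(a) differ by the factor $\min\{N,\log(NL)\}/\log N$. This gap is also open for uniform errors with unrestricted parameters [9]. Condition (8b) has no such gap.

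## IV. Network Complexity in Solving Problem 2

### A. Linear MPC without scaling

We first return to the setting of [1]. There, the closed-loop part of the proof of Theorem 2 uses the network only through (5) with $\delta=\delta_2$. It shows that any such policy keeps the chosen sublevel set $\mathcal X_{\rm inv}$ of the MPC cost invariant and drives the state exponentially to the target set.

Take $\mathcal X=\mathcal X_{\rm inv}$ in the units of Section II. By decreasing the parameters of (1) if necessary, we may assume $c_8\le\frac12$ and $\underline\delta\le\bar\delta\le\delta_0$.

**Corollary 1.** *Under the assumptions of [1] on the linear MPC problem, a plain policy in $\mathcal N(CN,CL,M)$ has these closed-loop guarantees if*
$$N^2L^2\log N\ge\bar\delta^{-n}+c_8^{-n}\big(1+n\ln(\bar\delta/\underline\delta)\big),\qquad NL^2\log(NM)\ge\log(1/\underline\delta).$$

*Proof.* Integrating over the three regions of (1) bounds $V$ by $\operatorname{vol}(\mathcal B(1))$ times the first right-hand side. Apply Theorem 1. ∎

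Up to a constant, the corresponding right-hand side in [1, Theorem 2] is $\big(\bar\delta^{-1}+c_8^{-1}(1+2\ln(\bar\delta/\underline\delta))\big)^n$.

**Remark 2.** We claim no lower bound for a fixed linear MPC problem. Its policy has finitely many pieces and an exact network representation [3] whose size does not depend on the target set. Corollary 1 improves the guarantee available from the Lipschitz constant alone.

### B. Complexity bounds for Lipschitz plants

For Problem 2 we use a log-polar variant of the scaling in [1]:
$$\beta(x)=\max\{\rho,\|x\|\},\qquad T(x)=\big(\ln\beta(x),\,x/\beta(x)\big).\tag{11}$$
The scaling in [1] maps the state into a ball whose radius grows like $\log(1/\rho)$. In contrast, (11) maps it into a cylinder of that length and of unit radius.

**Theorem 3 (Network complexity for Problem 2).** *Let $\rho\in(0,\frac12]$ and $\lambda=\log(1/\rho)$.*

*(a) If $NL^2\min\{N\log N,\log(NM)\}\ge\lambda$, then each plant in $\Sigma$ is steered to $\mathcal B(\rho)$ by a plain policy in $\mathcal N(CN,CL,M)$, with*
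$$\|x_t\|\le\max\{\rho,(3/4)^t\|x_0\|\}.\tag{12}$$

*(b) If $N^2L^2\log N\ge\lambda$, then the same is achieved by a scaled policy with (11) and a network in $\mathcal N(CN,CL,1)$.*

*(c) If each plant in $\Sigma$ is steered to $\mathcal B(\rho)$ by a plain policy in $\mathcal N(N,L,M)$, then $\lambda\le CNL^2\log(NM)$.*

*(d) If each plant in $\Sigma$ is steered to $\mathcal B(\rho)$ by a scaled policy with a common pair $(T,\beta)$ and a network in $\mathcal N(N,L,\infty)$, then $\lambda\le CN^2L^2\min\{N,\log(NL)\}$.*

*Proof.* See Appendix B. ∎

**Remark 3.** For $M\le N^N$, parts (a) and (c) match up to constants without any relation between width and depth. Parts (c) and (d) assume no convergence rate. The plants used to prove them are nonlinear in the input.

## V. Examples

The examples below are analytic consequences of the theorems. Take $\mathcal X=\mathcal B(1)$ and $d(\mathcal U)\ge1$.

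**Uniform accuracy.** For constant $\delta$, the volume has order $\delta^{-n}$ and the range is logarithmic in it. Hence (8a) implies (8b) up to a constant, even for $M=1$. This recovers the Lipschitz rate of [7]–[9] and explains why the second condition does not appear there.

**Accuracy near a subspace.** Let $E$ be a subspace of dimension $p$ with $1\le p<n$, such as the steady states of a tracking problem. For $\delta(x)=\frac12\max\{\rho,\operatorname{dist}(x,E)\}$, integration transverse to $E$ shows that $V$ has order $\rho^{-p}$. Again (8b) is inactive, and plain networks with $M=1$ suffice.

**Convergence to a small ball.** Here $V$ and $S$ both have order $\lambda$, so (8b) matters. The table gives the least worst-case size in Problem 2 as $\lambda\to\infty$, with the other size parameter fixed at a sufficiently large constant. The last row shows the sufficient size that [1] gives for an error bound of the same shape.

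| Policy | Width at fixed depth | Depth at fixed width |
|---|---|---|
| Plain, fixed $M<\infty$ | $\Theta(\lambda/\log\lambda)$ | $\Theta(\sqrt\lambda)$ |
| Plain, $M=\infty$ | $\Theta(\sqrt{\lambda/\log\lambda})$ | $\Theta(\sqrt\lambda)$ |
| Best scaling, any $M\ge1$ | $\Theta(\sqrt{\lambda/\log\lambda})$ | $\Theta(\sqrt\lambda)$ |
| Bound of [1, Theorem 2] | $O(\sqrt{\lambda^n/\log\lambda})$ | $O(\lambda^{n/2})$ |

## VI. Conclusion and Future Work

For Lipschitz policies and the error bounds of Section II, two quantities govern the network complexity. The volume limits plain and scaled networks alike. The range limits plain networks with bounded parameters, and it accounts for the benefit of scaling in wide networks.

The results concern existence. They use exact real parameters, so bounded magnitude does not mean bounded precision, and the constants grow with the dimension. Finite-precision versions, training methods, and the gap in Remark 1 remain open.

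## Appendix

### A. Proof of Results in Section III

We use three rules for building admissible networks. Minima and maxima of boundedly many numbers are networks of bounded size.

**(R1)** Compositions and parallel combinations of boundedly many admissible networks are admissible. Indeed, path norms, once replaced by their maximum with one, are submultiplicative under composition. Passing a signal through a layer by $v=\sigma(v)-\sigma(-v)$ at most doubles its path norm. The sum of $CN$ parallel networks of bounded size, with parameters at most $2^{C\ell}$, is also admissible.

**(R2)** Let $\psi_1,\dots,\psi_k$, with $k\le CNL$, be scalar networks of bounded size with a common input. Let $v_i$ be vectors of dimension at most $CN$. If all parameters and entries have magnitude at most $2^{C\ell}$, then $\sum_iv_i\psi_i$ is admissible. To see this, evaluate $N$ of the $\psi_i$ at a time, passing along the input and the partial sum. Each path traverses at most one $\psi_i$.

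**(R3)** If $\psi$ is admissible, then an admissible network computes $(y,\tau)\mapsto\tau\psi(y/\tau)$ for $\tau>0$. Pass $\tau$ through all layers and multiply every bias by $\tau$.

For a cube $Q=a+[0,s)^n$ and $r\ge0$, define
$$\operatorname{in}_Q(x)=\sigma\Big(\min_i\min\{x_i-a_i,\ a_i+s-x_i\}\Big),\qquad\operatorname{clip}(c,r)=\max\{-r,\min\{c,r\}\}.$$
Thus $\operatorname{in}_Q(x)$ is the maximum-norm distance from $x$ to the complement of $Q$.

#### 1) Proof of Lemma 1

Let $\pi_j$ be the value of hidden neuron $j$ in the absolute-value network at the all-ones input, and set $\pi_i=1$ for inputs. Neurons with $\pi_j=0$ vanish identically and can be deleted.

Divide the activation of every other neuron by $\pi_j$. Its incoming weights become $w_{ji}\pi_i/\pi_j$ and its bias is divided by $\pi_j$, so all its parameters lie in $[-1,1]$. The parameters of the output layer are now bounded by the path norm, which is at most $(NM)^k$ for an integer $k\le CL$.

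Divide the output layer by $(NM)^k$. For each output $y$, make $N$ copies of $\sigma(y)$ and of $\sigma(-y)$. Append $k$ layers in which each copy sums the $N$ corresponding preceding copies with weight $M$. Each layer multiplies by $NM$, and a final subtraction restores the output. ∎

#### 2) Proof of Lemma 2

For $\theta\in[\frac32,\frac52]$, start from the root $[\theta-4,\theta)^n$. Split a cube $Q$ whenever it contains some $x'\in\mathcal X$ with $h(x')<s_Q$. Cubes at level $k$ have side $s_k=2^{2-k}$. The root is split, and all sides exceed $\frac12\min h$.

Let $s$ be the side of the leaf containing $x\in\mathcal X$. Then $s\le h(x)$. The parent of this leaf contains some $x'$ with $h(x')<2s$, so $h(x)<3s$. Hence
$$h(x)/3<s\le h(x).\tag{13}$$

To count the nodes, assign to each split cube the set $x'+(s_Q/4)(\mathcal X-x')$. By convexity it lies in $\mathcal X$. It has volume $(s_Q/4)^n\operatorname{vol}(\mathcal X)$ and lies within distance $s_Q/2$ of $x'$, so $h<2s_Q$ on it. A point belongs to at most $3^n$ such sets of a given level. The number of split cubes is therefore at most
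$$C\int_{\mathcal X}\sum_{k:\,2s_k>h(x)}s_k^{-n}\,\mathrm dx\le CV_h.$$
Thus every such tree has at most $m\le CV_h$ nodes, which proves the first two claims.

For the third, let $\mathcal T^0$ be the tree with $\theta=2$, and let $\epsilon=2^{-p}$ for a positive integer $p$. Draw $\theta_1,\dots,\theta_{2n+1}$ independently and uniformly from $[\frac32,\frac52]$, and require the following.

- **(A)** For every $j$ and every node $Q$ of $\mathcal T^0$ of level $k+p$, $k\ge0$, each coordinate of $a_Q$ is at distance at least $2\epsilon s_k$ from the grid $\theta_j+s_k\mathbb Z$.
- **(B)** For $j\ne j'$ and $0\le k\le m$, the grids $\theta_j+s_k\mathbb Z$ and $\theta_{j'}+s_k\mathbb Z$ are at least $2\epsilon s_k$ apart.

These are at most $Cm$ conditions, each failing with probability at most $16\epsilon$. They can therefore all be met with $\epsilon\ge1/(Cm)$. Put $\eta=\epsilon^2$.

Let $x\in\mathcal X$ have its leaf in $\mathcal T^0$ at level $l$. By (13), its leaf in each other tree has level at most $l+1\le m$. By (B), each coordinate of $x$ is closer than $\epsilon s_{l+1}$ to at most one of the grids of level $l+1$. Discard the corresponding trees, of which there are at most $n$, and consider a remaining tree.

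If $l-p<k\le l+1$, its grid of level $k$ is contained in that of level $l+1$. All coordinates of $x$ are thus at distance at least $\epsilon s_{l+1}\ge\eta s_k$ from it. If $k\le l-p$, then $x$ lies in a node of $\mathcal T^0$ of side $\epsilon s_k$, and (A) gives distance at least $\epsilon s_k$.

This proves the regularity condition for all nodes of level at most $l+1$. A deeper node is smaller than, and disjoint from, the leaf containing $x$, so the condition holds for it too. ∎

#### 3) Proof of Lemma 3

We need a standard form of tree partition.

**Lemma 7.** *Let a rooted tree have $m$ nodes, each with at most $\Delta\ge2$ children, and let $k$ be a positive integer. The tree can be partitioned into at most $1+2\Delta m/k$ connected pieces of at most $\Delta k$ nodes. In each piece, at most one node has a child outside the piece, and that node has no child inside it.*

*Proof.* Repeatedly detach the subtree at a deepest node whose remaining subtree has at least $k$ nodes. At most $m/k$ subtrees are detached, each of size at most $\Delta k$, and fewer than $k$ nodes remain.

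Mark the parents of the detached roots and close the marked set under lowest common ancestors. This marks at most $2m/k$ nodes. In the original tree, cut all edges from marked nodes to their children. The resulting partition refines the first one and has the stated number of pieces. No piece contains two marked nodes, since it would also contain their marked lowest common ancestor and one of its children. ∎

We now prove Lemma 3. Let $\Lambda=2^{C\ell}$, with $C\ge1$ sufficiently large compared with the constants in the hypotheses. For $Q=a+[0,s)^n$, put
$$\operatorname{box}(x;a,s,c)=\operatorname{clip}(c,\Lambda\operatorname{in}_Q(x)).$$
This is a network of bounded size in all its arguments. It vanishes outside $Q$. For a node $Q$ and an $\eta$-regular $x$,
$$\operatorname{box}(x;a_Q,s_Q,c)=c\mathbf 1_Q(x)\quad\text{if }|c|\le\Lambda\eta s_Q.\tag{14}$$

Apply Lemma 7 to $\mathcal L$ with $k=N$. This gives at most $CNL$ *groups* of at most $CN$ members. Identify the groups with the integers $1,2,\dots$.

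For a group $G$, let $R_G$ be its top cube. Let $E_G$ be its member with children outside $G$, or a member without children if there is none. In both cases, $E_G$ has no child in $G$. Put $z_G=a_{E_G}\in E_G$. Below, $x$ is $\eta$-regular and $G(x)$ is the group containing $Q(x)$.

*Step 1: a reference point for the group.* If $G^-$ is the parent group of $G$, then $R_G$ is a child of $E_{G^-}$. Hence
$$|z_G-z_{G^-}|+|Y(E_G)-Y(E_{G^-})|\le Cs_{E_{G^-}}\le\Lambda\eta s_{R_G}.$$
For the top group, use zero as the parent's values, which gives the same final bound. The groups with $x\in R_G$ are $G(x)$ and its ancestors, so
$$z_{G(x)}=\sum_G(z_G-z_{G^-})\mathbf 1_{R_G}(x),\tag{15}$$
and likewise for $Y(E_{G(x)})$. By (14) and (R2), an admissible network computes $z=z_{G(x)}$, $Y(E_{G(x)})$ and $t=|x-z|$.

*Step 2: splitting the remainder by scale.* The *spine* of $G$ consists of its members containing $E_G$. For a spine member $Q\ne E_G$, let $Q^+$ be its child on the spine. For a member $Q$ off the spine, let $Q^-$ be its parent. Define
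$$\varphi_Q=\begin{cases}(Y(Q)-Y(E_G))(\mathbf 1_Q-\mathbf 1_{Q^+}),&Q\ne E_G\text{ on the spine},\\(Y(Q)-Y(Q^-))\mathbf 1_Q,&Q\text{ off the spine}.\end{cases}$$
If $G(x)=G$, the spine terms select the smallest spine member containing $x$, and the other terms telescope from there to $Q(x)$. Thus
$$Y(Q(x))=Y(E_G)+\sum_{Q\in G\setminus\{E_G\}}\varphi_Q(x).\tag{16}$$

For a term $\varphi_Q$, let $P$ be the smallest spine member containing $Q$. Then $P\ne E_G$, the term is supported in $P\setminus P^+$, and $z_G\in P^+$. If $\varphi_Q(x)\ne0$, regularity therefore gives
$$s_P/\Lambda\le\eta s_{P^+}\le t\le s_P.$$
Put $t_j=4\Lambda^{-j}$. The *band* of the term is the integer $j\ge0$ with $t_{j+1}<s_P\le t_j$. All bands lie in $\{0,\dots,J\}$ for some $4\le J\le CNL$. A term of band $j$ vanishes at $x$ unless
$$t\in I_j:=[t_{j+2},t_j].\tag{17}$$
Each term is a sum of at most two functions $c\mathbf 1_{Q'}$ with $Q'\subseteq P$, $|c|\le Ct_j$ and $|c|\le\Lambda\eta s_{Q'}$. Call these triples $(Q',c,j)$ the *entries* of $G$.

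Fix a residue $\nu$ modulo 5, and let $Y_\nu(x)$ be the sum of the terms in (16) whose bands are congruent to $\nu$. It suffices to compute each $Y_\nu$. From now on, all band indices belong to this residue class.

*Step 3: generating the local unit.* The intervals $I_j'=[t_{j+3},t_{j-1}]$ are pairwise disjoint. Define continuous piecewise affine functions of $t$ by
$$\tau=t_j\ \text{ and }\ \mu=j\Lambda t_j\ \text{ on }I_j',\qquad\chi=t_j\ \text{ on }I_j,\qquad\chi=0\ \text{ on }\partial I_j'.$$
Interpolate linearly in the gaps and extend by constants. These functions have at most $CNL$ breakpoints, and their values, slopes and breakpoints are bounded by $2^{C\ell}$. They are admissible by (R2). They are shared by all groups.

Suppose that $t\in I_j'$. If $x\in R_G$, then also $z\in R_G$, so
$$\tau\le\Lambda^3t\le\Lambda^3s_{R_G}\le\Lambda^4\operatorname{in}_{R_G}(x).$$
Hence $\min\{\tau,\Lambda^4\operatorname{in}_{R_G}(x)\}=\tau\mathbf 1_{R_G}(x)$ for every group. Telescoping the group numbers as in (15), an admissible network computes the product $\tau G(x)$.

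*Step 4: retrieving the entries in that unit.* Let the vector $v_G$ list, for each entry $(Q,c,j')$ of $G$ in the chosen residue class, the triple
$$\Big(\frac{a_Q-z_G}{t_{j'}}+j'\Lambda e_1,\ \frac{s_Q}{t_{j'}},\ \frac c{t_{j'}}\Big).$$
Pad these vectors with zero triples to a common length at most $CN$. Their components are bounded by $2^{C\ell}$. By (R2), the map $y\mapsto\sum_Gv_G\sigma(1-|y-G|)$ is admissible. By (R3), we obtain $\tau v_{G(x)}$ from $(\tau G(x),\tau)$.

Now sum $\operatorname{box}(x-z+\mu e_1;\cdot)$ over the triples in $\tau v_{G(x)}$. An entry with $j'=j$ contributes $c\mathbf 1_Q(x)$, by translation invariance and (14). An entry with $j'\ne j$ contributes zero. Indeed, its cube lies within $t_j$ of $j'\Lambda t_je_1$, the evaluation point lies within $\Lambda t_j$ of $j\Lambda t_je_1$, and $|j-j'|\ge5$. By (17), the sum equals $Y_\nu(x)$ whenever $t$ lies in some $I_j'$.

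Finally, clip this sum at $\Lambda\chi(t)$. There are three cases.

- If $t\in I_j$, then $|Y_\nu(x)|\le CNt_j\le\Lambda\chi(t)$, so clipping has no effect.
- If $t\in I_j'\setminus I_j$, then the sum and $Y_\nu(x)$ are both zero.
- If $t$ lies in no $I_j'$, then $\chi(t)=0$ and $Y_\nu(x)=0$.

The result is always $Y_\nu(x)$. Rule (R1) and (16) complete the proof. ∎

#### 4) Proof of Lemma 4

Traverse $\mathcal C$ in depth-first order, starting and ending at $R$. At node $Q$, keep the pair $(y,v)$, where $y=(x-a_Q)/s_Q$ and $s_Qv$ is the part of the sum (7) collected so far. Initially $v=0$.

Let $\vartheta(y)=\min\{1,\operatorname{in}_{[0,1)^n}(y)/\eta\}$. For regular $x$, its value at node $Q$ is $\mathbf 1_Q(x)$. A move to a child and a move back are, respectively,
$$(y,v)\mapsto\big(2y-o,\ 2v+\xi\,\vartheta(2y-o)\big),\qquad(y,v)\mapsto\big((y+o)/2,\ v/2\big),$$
where $o\in\{0,1\}^n$ is the position of the child and $\xi$ is its coefficient. Including an idle move, there are $A\le C$ possible moves. The traversal has at most $Cb$ moves, and its final $v$ is the required value of $\Psi$.

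Group the moves into blocks of length $q=\max\{1,\lfloor\log N/(2\log A)\rfloor\}$. There are $m=A^q$ possible blocks, and $qm\le CN$. Since $q\ge(\log N)/C$, padding with idle moves gives a fixed number, at most $CL$, of blocks. If their labels are $\omega_1,\omega_2,\ldots\in\{0,\dots,m-1\}$, put
$$w=\sum_r2\omega_r(2m)^{-r}\in[0,1).$$

One stage of the network processes one block. Since $2mw\in[2\omega_1,2\omega_1+1]$, the number
$$p_\omega=\sigma\big(1-\sigma(2\omega-2mw)-\sigma(2mw-2\omega-1)\big)$$
equals one for $\omega=\omega_1$ and zero otherwise. The code of the remaining blocks is $2mw-\sum_\omega2\omega p_\omega$.

Each possible block acts by a map of the form
$$(y,v)\mapsto\Big(\alpha y+a,\ \alpha v+\sum_{r\le q}\gamma_r\vartheta(\alpha_ry+a_r)\Big)$$
with coefficients bounded by $N^C$. The stage evaluates all $m$ maps in parallel, in bounded depth and width $CN$. A move takes a pair of maximum norm $r$ to one of norm at most $2r+C$. Thus all candidate values, at all stages, are bounded by some $\Lambda=2^{Cb}$. The correct candidate is selected by summing the products
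$$p_\omega c=\sigma(c-\Lambda(1-p_\omega))-\sigma(-c-\Lambda(1-p_\omega)),\qquad|c|\le\Lambda.$$
Composing the stages gives width $CN$ and depth $CL$.

To bound the path norm, divide the neurons into three ordered classes: those computing $w$ and $p_\omega$; those computing $y$ and the functions $\operatorname{in}$; and those computing $\vartheta$ and $v$. No edge leads to an earlier class. Weights within a class are bounded by $N^C$, and all other parameters by $2^{Cb}$. A path changes class at most twice, so its product is at most $N^{CL}2^{Cb}$. There are at most $(CN)^{CL}$ paths, so the path norm is at most $2^{Cb}$. ∎

#### 5) Proof of Lemma 5

Extend $g$ to a $K$-Lipschitz function from $\mathbb R^n$ to $[-K,K]$ by McShane's extension and truncation. Apply Lemma 2 with $h=\delta/(2K^2\sqrt n)$. Since $V_h\le CN^2Lb\le2^{Cb}$, we have $\eta\ge2^{-Cb}$.

Fix one of the trees and partition it into clusters by Lemma 7 with $k=\lceil b\rceil$. Let $\mathcal L$ consist of their top cubes. There are at most $CN^2L$ clusters, each with at most $Cb$ nodes and at most $2^n$ child clusters. All sides are at least $2^{-S}/C\ge2^{-CNL\ell}$. Hence $\mathcal L$ satisfies the hypotheses of Lemma 3.

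For a node $Q$ in the cluster with top cube $R$, put
$$\hat g_Q=g(a_R)+s_Q\Big\lfloor\frac{g(a_Q)-g(a_R)}{s_Q}\Big\rfloor.$$
Then $\hat g_R=g(a_R)$ and $|\hat g_Q-g(a_Q)|\le s_Q$. If $Q\ne R$ has parent $Q'$, then $\hat g_Q-\hat g_{Q'}=\xi_Qs_Q$ for an integer $\xi_Q$ with $|\xi_Q|\le C$. Let $w_R$ be the code that Lemma 4 assigns to this cluster.

The components of $R\mapsto(a_R,s_R,s_Rw_R,g(a_R))$ satisfy the conditions on $Y$ in Lemma 3. An admissible network therefore returns these data for the cluster containing the leaf $Q$ of a regular point $x$. Applying (R3) to $\Psi$, with input $(x-a_R,s_Rw_R)$ and $\tau=s_R$, gives
$$g(a_R)+s_R\Psi\Big(\frac{x-a_R}{s_R},w_R\Big)=\hat g_Q.$$
For regular $x\in\mathcal X$, the error is at most $(1+K\sqrt n)s_Q\le2K\sqrt n\,h(x)=\delta(x)/K$.

Take the median of the $2n+1$ resulting networks. At each $x\in\mathcal X$, at least $n+1$ of their values lie within $\delta(x)/K$ of $g(x)$, so the median does too. It is admissible by (R1). ∎

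#### 6) Proof of Lemma 6

Put $U=NL$ and $H=\sqrt n\,(NM)^L$. Let $c_i$ be the pre-activation of hidden neuron $i$ at $z$, and define
$$\sigma_c(q)=\sigma(c+q)-\sigma(c).$$
Subtract from every signal its value at $z$ and divide by $t$. This shows that $\Phi(t)$ is the output, at input $e$, of the network with the same weights, no biases, and activation $\sigma_{c_i/t}$ at neuron $i$.

Every $\sigma_c$ is 1-Lipschitz and vanishes at zero. For any assignment of such activations, all pre-activations are therefore bounded by $H$. Moreover, changing the output of one neuron by $\epsilon$ changes the network output by at most $H|\epsilon|$.

For $|q|\le H$, we have $|\sigma_c(q)-\sigma_{c'}(q)|\le|c-c'|$. The difference is zero if $c$ and $c'$ have the same sign and magnitude at least $H$.

Pass from $t_k$ to $t_{k+1}$ by changing one activation at a time. A neuron with $|c_i|\ge Ht_k$ contributes nothing. A neuron with $|c_i|\le t_{k+1}/(8UH)$ contributes at most $1/(8U)$. Hence $|\Phi(t_k)-\Phi(t_{k+1})|>\frac18$ requires some neuron with
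$$|c_i|/H<t_k<56UH|c_i|.$$
Each of the at most $U$ neurons satisfies this for at most $1+\log_7(56UH^2)\le CL\log(NM)$ indices $k$. ∎

#### 7) Proof of Theorem 2

*Part (a).* Choose a maximal set $x_0=z,x_1,\dots,x_k$ in $\mathcal X$ such that
$$\|x_i-x_j\|\ge\tfrac32(\delta(x_i)+\delta(x_j))\qquad(i\ne j).$$
By maximality, every $x\in\mathcal X$ has an index $i$ with $\|x-x_i\|<\frac32(\delta(x)+\delta(x_i))$. Since $\delta$ is $\frac12$-Lipschitz, this gives $\|x-x_i\|<12\min\{\delta(x),\delta(x_i)\}$ and $\delta(x_i)\le7\delta(x)$. Integration yields
$$V\le84^n\operatorname{vol}(\mathcal B(1))\,(k+1).$$

For arbitrary signs $\epsilon_1,\dots,\epsilon_k$, let
$$f(x)=e_1\sum_{i=1}^k\epsilon_i\,\sigma\big(\tfrac32\delta(x_i)-\|x-x_i\|\big).$$
The summands are nonzero on disjoint open balls that avoid $z$. Thus $f$ is 1-Lipschitz, $f(z)=0$ and $\|f\|\le\frac34d(\mathcal U)$, so $f\in\mathcal P$.

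For $i\ge1$ we have $\|x_i-z\|\ge3\delta(z)$. Hence (5b) and $\beta>0$ force the first output of the network to have sign $\epsilon_i$ at $T(x_i)$. These $k$ points are therefore shattered. All the first outputs are realized by one fully connected architecture with at most $CN^2L$ parameters, $L$ layers and $NL$ units. Lemma 8 in Appendix C gives $k\le CN^2L^2\min\{N,\log(NL)\}$.

*Part (b).* We may assume $M<\infty$ and $3\delta(z)\le\frac12$. The set $\mathcal X$ contains the origin and a point of norm one, so it contains a segment $\{z+te:0\le t\le\frac12\}$ with $\|e\|=1$.

Put $t_k=7^{-k}\delta_0$. Define $\gamma(t_k)=\frac34(-1)^kt_k$, interpolate linearly, set $\gamma(0)=0$, and keep $\gamma$ constant beyond $t_0$. All slopes have magnitude at most one. Thus $f(x)=\gamma(\|x-z\|)e_1$ belongs to $\mathcal P$ and vanishes at $z$.

Let $\phi$ be the first output of a network for $f$. It is $H$-Lipschitz with $H=\sqrt n\,(NM)^L$. Applying (5b) at $z+3\delta(z)e$ gives
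$$|\phi(z)|\le3\delta(z)+\tfrac52\delta(z)+3H\delta(z)\le9H\delta(z).$$
Whenever $t_k\ge80H\delta(z)$, it follows that
$$(-1)^k\big(\phi(z+t_ke)-\phi(z)\big)\ge\tfrac34t_k-\big(\delta(z)+\tfrac12t_k\big)-9H\delta(z)\ge\tfrac18t_k.$$
Hence $|\Phi(t_k)-\Phi(t_{k+1})|\ge\frac14$ for at least $(S-\log H)/\log7-C$ indices. Lemma 6 and $\log H\le CL\log(NM)$ give the claim. ∎

### B. Proof of Results in Section IV

We prove Theorem 3.

*Part (a).* Let $f$ satisfy (6), and take $\delta(x)=\frac14\max\{\rho,\|x\|\}$. Then
$$V=4^n\operatorname{vol}(\mathcal B(1))\,(1+n\ln(1/\rho))\le C\lambda,\qquad S=\lambda+2\le3\lambda.$$
After enlarging $L$ by a constant factor, Theorem 1 gives a policy satisfying (5). By (6),
$$\|F(x,u_{\rm nn}(x))\|\le\tfrac12\|x\|+\delta(x)\le\tfrac34\max\{\rho,\|x\|\}.$$
This proves invariance of $\mathcal X$ and (12).

*Part (b).* Keep the same $\delta=\beta/4$, and let $g$ be a component of (9). It is 2-Lipschitz and vanishes at zero. On the cylinder $Z=[\ln\rho,0]\times\mathcal B(1)$, define
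$$\tilde g(s,v)=\exp(-s)\,g(\exp(s)v).$$
This function is bounded by 2, is 2-Lipschitz in $v$, and is 4-Lipschitz in $s$. Moreover, $T(\mathcal X)\subseteq Z$ and $g(x)=\beta(x)\tilde g(T(x))$. To obtain (10), it therefore suffices to approximate $\tilde g$ on $Z$ within a sufficiently small constant.

Put $\lambda'=1+\ln(1/\rho)$. The set $Z/\lambda'$ lies in the unit ball of $\mathbb R^{n+1}$. Extend $y\mapsto\tilde g(\lambda'y)/\lambda'$ to that ball, preserving its bound and Lipschitz constant, and consider
$$\tilde\delta(s,v)=\max\{1/\lambda',\|v\|\}.$$
Its volume is at most $2\int_{\mathbb R^n}\max\{1/\lambda',\|v\|\}^{-n-1}\mathrm dv\le C\lambda'$. Since $\lambda'\le2N^2L^2\log N$, its range is $\log\lambda'\le Cb$.

Lemma 5 therefore applies in dimension $n+1$, with $M=1$ and any sufficiently large $K$. It gives error at most $1/(K\lambda')$ on $Z/\lambda'$. Dividing the input by $\lambda'$ and multiplying the output by $\lambda'\le2^{Cb}$ preserves admissibility, and gives error at most $1/K$ on $Z$. Apply Lemma 1 and stack the components. Then (10), and hence (5), holds, and the argument of part (a) applies.

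*Parts (c) and (d).* For $f\in\mathcal P$ with $f(0)=0$, define
$$F_f(x,u)=\min\big\{\|x\|,\ \tfrac12\|x\|+\|u-f(x)\|\big\}\frac x{\|x\|},\qquad F_f(0,u)=0.$$
The scalar factor is Lipschitz and lies in $[0,\|x\|]$. Together with
$$\Big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le\frac{2\|x-x'\|}{\|x\|},$$
this shows that $F_f$ is Lipschitz. It is also 1-Lipschitz in $u$ and satisfies (6), so $F_f\in\Sigma$.

Any state with $\|u_{\rm nn}(x)-f(x)\|\ge\|x\|/2$ is an equilibrium of the closed loop. A policy that steers $F_f$ to $\mathcal B(\rho)$ must therefore satisfy (5b) with $\delta(x)=\frac12\max\{\rho,\|x\|\}$ whenever $\|x\|>\rho$.

This error bound has minimizer $z=0$ with $3\delta(0)>\rho$, and it satisfies $V\ge\lambda/C$ and $S\ge\lambda$. Theorem 2(b) now gives (c), and Theorem 2(a) gives (d). ∎

### C. VC Dimension of ReLU Networks

**Lemma 8 ([10, Section 1.1]).** *Fix a feedforward ReLU architecture with one output, $W\ge2$ real parameters, $L$ layers and $U$ units. The VC dimension of the sets $\{y:\phi(y)>0\}$, over all parameter values, is at most an absolute constant times $\min\{WL\log W,\ WU\}$.*
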